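\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}

\title{The Spark of Character Gabor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $p^2$ time-frequency shifts of the Legendre symbol modulo $p$ have been proposed as a deterministic sampling matrix that may overcome the square-root bottleneck. We ask how many of these vectors it takes to form an exact linear dependence. Weil's estimate gives a lower bound of about $\sqrt p/2$. We prove that the answer is $p^{1-o(1)}$, for every non-principal character. For the Legendre symbol we also obtain, in the same range, the sharp bound on the number of zero entries of a linear combination. The main step is a nearly linear estimate for vanishing sums of shifted powers.
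\end{abstract}

\maketitle

\section{Introduction and Motivation}

This paper concerns the following equation. Let $p$ be an odd prime and $\chi$ a non-principal character modulo $p$, with $\chi[0]=0$. For $l,j\in\ZZ/p\ZZ$, define $u_{l,j}\in\CC^p$ by $u_{l,j}[k]=\frac1{\sqrt p}\chi[k-l]e^{-2\pi\imath kj/p}$. We ask how small a set $\Omega\subset(\ZZ/p\ZZ)^2$ can be if
\begin{equation}\label{relation}
\sum_{(l,j)\in\Omega}x_{l,j}\,u_{l,j}=0
\end{equation}
has a nonzero solution $x\in\CC^\Omega$.

The translates $u_{l,0}$ add up to zero, so $|\Omega|=p$ is possible. In the other direction, the best bound we know of in the literature comes from coherence and has order $\sqrt p$. We shall prove that $|\Omega|\ge p^{1-o(1)}$, with no assumption on the shape of $\Omega$. The question is connected with compressive sensing, with Chebotar\"ev's theorem, and with the linear independence of shifted powers.

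\subsection{Deterministic Compressive Sensing and the Spark}

The following notion is due to Donoho and Elad \cite{DE}.

\begin{definition}
The spark of a matrix $\Phi$ is the least number of columns of $\Phi$ that are linearly dependent.
\end{definition}

Every $S$-sparse vector $x_0$ is the unique solution of
\begin{equation}\tag{$P_0$}\label{P0}
\min\|x\|_{\ell_0}\quad\text{subject to }\Phi x=\Phi x_0
\end{equation}
if and only if $2S<\spark\Phi$. Also, the restricted isometry property (RIP) of order $S$, with any constant less than $1$, requires $S<\spark\Phi$.

For explicit matrices with $M$ rows, coherence estimates give RIP only up to order $\sqrt M$. Bourgain et al.\ \cite{BDFKK} were the first to pass this bottleneck, and K\"ummerle and Mixon \cite{KM} recently reached order $M^{2/3-o(1)}$ with matrices of much larger coherence. Lin \cite{Lin} proposed the $p\times p^2$ matrix $\Phi_\chi$ with columns $u_{l,j}$, for the Legendre symbol $\chi$, as another candidate. The estimates in \cite{Lin} concern the inner product of two sums of at most $\sqrt p$ consecutive translates, taken at two well separated frequencies.

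By Weil's estimate \cite{Weil}, distinct columns of $\Phi_\chi$ have inner product at most $2/\sqrt p$ in absolute value. Gershgorin's theorem then gives
\begin{equation}\label{coherence}
\spark\Phi_\chi\ge1+\frac{p-1}{2\sqrt p}.
\end{equation}
This leaves open whether $O(\sqrt p)$ columns can be dependent, which would rule out the proposal. As noted in \cite{KM}, systems of small coherence often have such dependences. The analogue of $\Phi_\chi$ over the field with $p^2$ elements is one of them; see Remark \ref{square}.

\subsection{Chebotar\"ev's Theorem and Gabor Systems}

Chebotar\"ev's theorem is equivalent to the statement that a nontrivial combination of $w$ additive characters of $\ZZ/p\ZZ$ has at most $w-1$ zeros \cite{Frenkel,Tao}. Lawrence, Pfander and Walnut \cite{LPW} used it to show that the Gabor system of a generic window in $\CC^p$ has spark $p+1$. Malikiosis \cite{Mal1} extended this to all dimensions, and explicit windows are given in \cite{Mal1,Li}. Those windows are chosen for the purpose, and the results give no information on a prescribed window such as $\chi$. For certain other structured windows, the spark is shown in \cite{Mal2} to be less than maximal.

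\subsection{Estimates for Shifted Powers}

We will reduce \eqref{relation} to a polynomial identity
\begin{equation}\label{powers}
\sum_{l\in L}P_l(X)(X-l)^d=0,\qquad \deg P_l<w_l,
\end{equation}
over $\FF_p$, where $d$ has the order of $p$ and $S:=\sum_l w_l=|\Omega|$. This is a dependence among the $S$ shifted powers $(X-l)^{d+i}$, $0\le i<w_l$.

Garc\'ia-Marco, Koiran and Pecatte \cite{GKP} studied dependences among $S$ arbitrary shifted powers with exponents at least $d$. They proved that $d<S(S-1)/2$ in characteristic zero and that $d=O(S)$ over the reals, and they conjectured that $d=O(S)$ over $\CC$ \cite[Propositions 3.5 and 3.1, Conjecture 1.6]{GKP}. For \eqref{powers}, Jordan's lemma \cite[Lemma 1.2]{GKP} also gives $d<|L|\max_l w_l$. This is linear in $S$ when the $w_l$ are equal, but quadratic in general. We shall prove $d\le S^{1+o(1)}$ for all identities \eqref{powers}, in characteristic zero and in large positive characteristic.

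\section{Main Results}

Our bounds depend on the number of scales occupied by the $w_l$.

\begin{definition}
Let $(w_l)_{l\in L}$ be a nonempty finite family of positive integers. Let $t$ be the number of intervals $(4^{b-1},4^b]$, $b=0,1,2,\dots$, that contain some $w_l$. We put
\[
w=\max_{l\in L}w_l,\qquad \theta=\min\{t,\sqrt{\log_2 w}\}.
\]
For a nonempty $\Omega\subset(\ZZ/p\ZZ)^2$, these quantities refer to the numbers $w_l=|\{j:(l,j)\in\Omega\}|$, with $L=\{l:w_l>0\}$.
\end{definition}

\begin{theorem}\label{main}
Let $\chi$ have order $m\ge2$, and let $0<d<p-1$ be an integer with $\gcd(d,p-1)=(p-1)/m$. Suppose that $\Omega\subset(\ZZ/p\ZZ)^2$ is nonempty and
\[
44\cdot4^{\theta}\,|\Omega|\le d+1.
\]
Then for every nonzero $x\in\CC^\Omega$, the vector $\sum_{(l,j)\in\Omega}x_{l,j}u_{l,j}$ has at most $d+w-1$ zero entries.
\end{theorem}

Theorem \ref{main} rests on the following estimate for shifted powers.

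\begin{theorem}\label{poly}
Let $L$ be a nonempty finite subset of a field $\FF$, and let $d$ and $w_l$, $l\in L$, be positive integers. Suppose that the characteristic of $\FF$ is zero or at least $d+w$. If \eqref{powers} holds with polynomials $P_l\in\FF[X]$ that are not all zero, then
\[
d+2\le44\cdot4^\theta\sum_{l\in L}w_l.
\]
\end{theorem}

Theorem \ref{main} has the following consequences.

\begin{corollary}\label{cor_spark}
For every odd prime $p$ and every non-principal $\chi$,
\[
\frac{p}{88\cdot4^{\sqrt{\log_2p}}}<\spark\Phi_\chi\le p.
\]
In particular, \eqref{P0} with $\Phi=\Phi_\chi$ recovers every vector with at most $4^{-\sqrt{\log_2p}}\,p/176$ nonzero entries.
\end{corollary}

\begin{corollary}\label{cor_linear}
Let $\Omega(j)=\{l:(l,j)\in\Omega\}$. Suppose that the nonempty sets $\Omega(j)$ have at most $r$ different cardinalities, and that $|\Omega|\le p/(88\cdot4^r)$. Then the vectors $u_{l,j}$, $(l,j)\in\Omega$, are linearly independent.
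\end{corollary}

For example, when the $\Omega(j)$ are sets of consecutive numbers as in \cite{Lin}, with boundedly many lengths, independence holds up to a constant multiple of $p$. The frequencies need not be separated.

\begin{proof}[Proof of Corollaries \ref{cor_spark} and \ref{cor_linear}]
There is an integer $b$ coprime to $m$ with $1/2\le b/m\le5/6$. Indeed, take $b=1$ if $m=2$, $b=(m+1)/2$ if $m$ is odd, $b=m/2+1$ if $4\mid m$, and $b=m/2+2$ otherwise. Put $d=(p-1)b/m$, and suppose that
\begin{equation}\label{indep}
|\Omega|\le \frac{p}{88\cdot4^\theta}.
\end{equation}
Then $44\cdot4^\theta|\Omega|\le p/2\le d+1$ and $d+w-1<5p/6+p/88<p$. By Theorem \ref{main}, \eqref{relation} has no nonzero solution. Since $\theta\le\sqrt{\log_2p}$ and $\sum_lu_{l,0}=0$, Corollary \ref{cor_spark} follows.

Next, the Gauss sum identity gives
\[
\sum_k u_{l,j}[k]e^{-2\pi\imath kn/p}=C_{l,j}\,\overline\chi[n+j]e^{-2\pi\imath nl/p},\qquad |C_{l,j}|=1.
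\]
So the Fourier transform takes the column $(l,j)$ of $\Phi_\chi$ to a nonzero multiple of the column $(-j,l)$ of $\Phi_{\overline\chi}$. Under the hypotheses of Corollary \ref{cor_linear}, the set $\{(-j,l):(l,j)\in\Omega\}$ has $\theta\le r$, and therefore satisfies \eqref{indep}.
\end{proof}

\begin{remark}
With $d=(p-1)/m$, the bound $d+w-1$ in Theorem \ref{main} is attained. Let $\eta\ne1$ be an $m$-th root of unity. Since $k\mapsto k/(k-1)$ permutes $\FF_p\setminus\{0,1\}$, the function $\chi[k]-\eta\chi[k-1]$ has exactly $d$ zeros. Multiply it by $\prod_{k'}(e^{-2\pi\imath k/p}-e^{-2\pi\imath k'/p})$, where $k'$ runs over $w-1$ other points. The result is a combination over $\Omega=\{0,1\}\times\{0,\dots,w-1\}$ with exactly $d+w-1$ zeros.
\end{remark}

\begin{remark}\label{square}
Let $\chi$ be the quadratic character of $\FF_q$, $q=p^2$. Its Gabor system satisfies \eqref{coherence} with $q$ in place of $p$, but its spark is at most $6\sqrt q$. Indeed, $\chi$ is a nontrivial character of $\FF_q^*/\FF_p^*$, so
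\[
\sum_{l\in b+\FF_p}\chi[\,\cdot-l]=p\mathbf 1_{b+\FF_p}-1 .
\]
Take two different cosets $b+\FF_p$ and a nontrivial additive character $\psi$ that is trivial on $\FF_p$. Multiplying the two sums by $1,\psi,\psi^2$ gives six vectors in the span of five, namely $1,\psi,\psi^2$ and the two indicator functions. Hence no argument valid over all finite fields can prove Corollary \ref{cor_spark}.
\end{remark}

\begin{remark}
We do not know whether $\spark\Phi_\chi\ge cp$ for an absolute constant $c>0$. Also, our results concern exact dependence, and they do not establish RIP beyond $\sqrt p$.
\end{remark}

To prove Theorem \ref{poly}, we turn \eqref{powers} into a Hankel matrix of rational functions that vanish to order greater than $d$ at infinity, and we compare the zeros and poles of a largest nonzero minor. The pole at $l$ is controlled by the rank of the polar part at $l$, so this rank should be nearly proportional to $w_l$. We arrange this for all $l$ at once by using several Hankel indices, one for each scale. Two classical ideas lie behind the construction. One is Kronecker's theorem that a rational function has a Hankel matrix of small rank. The other is Steinmetz's use, in Nevanlinna theory, of a large determinant formed from a single function \cite{Steinmetz}.

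\begin{definition}\label{scales}
Let $s\ge1$. A sequence of scales for $s$ is a sequence of positive integers $h_0,\dots,h_D$, $D\ge0$, with $h_0=s$ and $h_{a+1}\le h_a/4$ for $a<D$. For $\alpha=(\alpha_0,\dots,\alpha_D)\in\ZZ_{\ge0}^{D+1}$ we write
\[
T_a(\alpha)=\alpha_a+\dots+\alpha_D,\qquad |\alpha|=T_0(\alpha),\qquad \alpha!=\alpha_0!\cdots\alpha_D!,
\]
with $T_{D+1}(\alpha)=0$. We define the index set
\[
U=\{\alpha\in\ZZ_{\ge0}^{D+1}:T_a(\alpha)<h_a\text{ for }0\le a\le D\},
\]
and we define $M=(M_0,\dots,M_D)$ by $M_a=3h_a-1$ for $a\ge1$ and $|M|=4s-1$.
\end{definition}

Summing a geometric series, we see that
\begin{equation}\label{tails}
T_a(M)<4h_a\le s\quad(1\le a\le D),\qquad M_0\ge3s.
\end{equation}
Consequently, for $\alpha,\beta\in U$, the vector $n=M-\alpha-\beta$ satisfies
\begin{equation}\label{nrange}
n_a>h_a\quad(0\le a\le D),\qquad 2s<|n|<4s.
\end{equation}

\section{Proof of Theorems \ref{main} and \ref{poly}}

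\subsection{Reduction Modulo $p$}

We reduce modulo a prime above $p$, as in Frenkel's proof of Chebotar\"ev's theorem \cite{Frenkel}. The character then becomes a power, as it does in Stepanov's method.

\begin{proof}[Proof of Theorem \ref{main}, assuming Theorem \ref{poly}]
Let $g$ generate $\FF_p^*$, and put $\zeta=e^{-2\pi\imath/p}$, $\eta=\chi[g]$ and $K=\QQ(\zeta,\eta)$. Both $\eta$ and $g^d$ have order $m$. Since $\gcd(m,p)=1$, the ring of integers of $K$ is $\ZZ[\zeta]\otimes\ZZ[\eta]$, and it has a homomorphism onto $\FF_p$ with $\zeta\mapsto1$ and $\eta\mapsto g^d$. Let $\mathcal O$ be its localization at the kernel. This is a discrete valuation ring with residue field $\FF_p$, and $\chi[k]$ reduces to $k^d$ for every $k$.

Suppose that some nonzero $x$ produces $d+w$ zero entries. Then $p\ge d+w$. The vanishing of these entries is a linear system over $K$, so we may take $x\in K^\Omega$. The functions
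\[
f_l[k]=\sum_{j:(l,j)\in\Omega}x_{l,j}\zeta^{jk},\qquad l\in L,
\]
are not all zero. After scaling $x$, all of their values lie in $\mathcal O$ and at least one value is a unit. Let $P_l\in\FF_p[X]$ be the polynomial of degree less than $p$ that represents the reduction of $f_l$. The $P_l$ are not all zero.

Let $\tau f[k]=f[k+1]$. The operator $\prod_{j:(l,j)\in\Omega}(\tau-\zeta^j)$ annihilates $f_l$, so $(\tau-1)^{w_l}$ annihilates $P_l$. On nonconstant polynomials of degree less than $p$, the operator $\tau-1$ lowers the degree by exactly one. Hence $\deg P_l<w_l$.

Now $\sum_lP_l(X)(X-l)^d$ has degree less than $d+w$ and has $d+w$ roots, so it is the zero polynomial. Theorem \ref{poly} gives $d+2\le44\cdot4^\theta|\Omega|$, a contradiction.
\end{proof}

\subsection{Counting Zeros and Poles}

From now on we assume the hypotheses of Theorem \ref{poly}. Removing elements of $L$ does not increase $\theta$, so we may assume that every $P_l$ is nonzero. Put $e_l=\deg P_l$ and $s=\max_le_l<w$. Since $(d+s)!\ne0$ in $\FF$, we can write
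\begin{equation}\label{coeffs}
P_l(X)(X-l)^d=\sum_{i=0}^{e_l}c_{l,i}\frac{(l-X)^{d+i}}{(d+i)!},\qquad c_{l,e_l}\ne0.
\end{equation}
For integers $N\ge s$, define rational functions in $\FF(z)$ by
\[
F_N^{(l)}(z)=\sum_{i=0}^{e_l}c_{l,i}\frac{(N-i)!}{(z-l)^{N-i+1}},\qquad F_N=\sum_{l\in L}F_N^{(l)}.
\]

Two cases are immediate. If $s=0$, then \eqref{powers} says that $\sum_lc_{l,0}\,l^\nu=0$ for $0\le\nu\le d$, and Vandermonde's determinant gives $|L|\ge d+2$. If the characteristic is positive and less than $4s$, then $d+2\le4s<4w$. In both cases the theorem holds. We therefore assume that
\begin{equation}\label{char}
s\ge1\quad\text{and}\quad(4s-1)!\ne0\text{ in }\FF.
\end{equation}

Fix a sequence of scales for $s$. By \eqref{nrange} and \eqref{char}, we can define matrices over $\FF(z)$, with rows and columns indexed by $U$, by
\[
A^{(l)}_{\alpha,\beta}=\frac{F^{(l)}_{|n|}}{n!}\quad\text{where }n=M-\alpha-\beta,\qquad A=\sum_{l\in L}A^{(l)}.
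\]
All ranks below are taken over $\FF(z)$.

\begin{proposition}\label{summary}
These matrices satisfy the following estimates.
\begin{itemize}
\item[(a)] Every entry of $A$ vanishes at infinity to order at least $d+2$.
\item[(b)] If $0\le a\le D$ and $e_l\le h_a$, then
\[
\rank A^{(l)}\le\frac43\cdot\frac{4^ah_a}{s}\,|U|.
\]
\item[(c)] $\rank A\ge|U|/2$.
\end{itemize}
\end{proposition}

The proposition is proved in Sections \ref{local}--\ref{determinant}. We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{poly}]
Let $\rho=\rank A$, and let $\Delta$ be a nonzero $\rho\times\rho$ minor of $A$. By (a) and (c), $\Delta$ vanishes at infinity to order at least $(d+2)|U|/2$.

The poles of $\Delta$ lie in $L$. For $l\in L$, write $A=A^{(l)}+(A-A^{(l)})$ and expand $\Delta$ by linearity in each row. Every term with more than $\rank A^{(l)}$ rows from $A^{(l)}$ vanishes. The entries of $A^{(l)}$ have poles of order at most $4s$ at $l$, and those of $A-A^{(l)}$ are regular there. So the pole of $\Delta$ at $l$ has order at most $4s\rank A^{(l)}$.

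A nonzero rational function has as many poles as zeros on the projective line. Hence $(d+2)|U|/2\le4s\sum_l\rank A^{(l)}$. By (b), for any indices $a(l)$ with $e_l\le h_{a(l)}$,
\begin{equation}\label{key}
d+2\le11\sum_{l\in L}4^{a(l)}h_{a(l)}.
\end{equation}
We apply \eqref{key} to two sequences of scales.

First, let $r=\lfloor\sqrt{\log_2s}\rfloor+1$, $h_0=s$, and $h_{a+1}=\lfloor h_a/4^{r-a}\rfloor$ for $0\le a<r$. Then $h_r\le s/2^{r(r+1)}<1$. Let $D<r$ be the last index with $h_D\ge1$. For each $l$ there is an $a\le D$ with $h_{a+1}\le e_l\le h_a$, and for this $a$,
\[
4^ah_a<4^r(h_{a+1}+1)\le4^rw_l\le4\cdot4^{\sqrt{\log_2w}}\,w_l.
\]

Second, let $W_l<4w_l$ be the least power of $4$ with $W_l\ge w_l$. The $W_l$ take $t$ values, and the largest exceeds $s$. Let $h_0=s$, and let $h_1>\dots>h_D$ be those values that are at most $s/4$, so that $D\le t-1$. If $W_l\le s/4$, choose $a$ with $h_a=W_l$; then $4^ah_a<4^tw_l$. Otherwise choose $a=0$; then $h_0<4W_l<16w_l$. In both cases $e_l\le h_a$ and
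\[
4^ah_a\le4\cdot4^tw_l.
\]
The better of the two choices gives $d+2\le44\cdot4^\theta\sum_lw_l$.
\end{proof}

\section{Estimates of the Local Terms}\label{local}

\subsection{Estimates at Infinity}

Of the three estimates, only this one uses the identity \eqref{powers}.

\begin{proof}[Proof of Proposition \ref{summary} (a)]
For $-s\le\nu\le d$, put
\[
\mu_\nu=\sum_{l\in L}\ \sum_{\max\{0,-\nu\}\le i\le e_l}c_{l,i}\frac{l^{\nu+i}}{(\nu+i)!}.
\]
By \eqref{coeffs} and the binomial theorem, the left side of \eqref{powers} equals $\sum_{\nu=-s}^d\mu_\nu(-X)^{d-\nu}/(d-\nu)!$. Hence every $\mu_\nu$ is zero.

At infinity we have the expansion
\[
\frac{(N-i)!}{(z-l)^{N-i+1}}=\sum_{k\ge0}\frac{(N-i+k)!}{k!}\,l^kz^{-N+i-k-1},
\]
in which the quotients of factorials are integers. Put $k=\nu+i$. For $-s\le\nu\le d$, the factorial $k!$ is invertible in $\FF$, and the coefficient of $z^{-N-\nu-1}$ in $F_N$ is $(N+\nu)!\,\mu_\nu=0$. No term has $\nu<-s$. Thus $F_N$ vanishes at infinity to order at least $N+d+2$.
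\end{proof}

\subsection{Estimates at the Poles}

We express the entries of $A^{(l)}$ as Taylor coefficients of functions with a pole of order at most $4h_a$ along a hyperplane, and then use division with remainder.

\begin{proof}[Proof of Proposition \ref{summary} (b)]
The bound is trivial for $a=0$, so let $a\ge1$. Split each multi-index as $n=(n',n'')$, where $n'=(n_0,\dots,n_{a-1})$ and $n''=(n_a,\dots,n_D)$. Put
\[
q=4h_a,\qquad Z=z-l,\qquad \Lambda=Z-y_0-\dots-y_{a-1}.
\]
We work in $\FF(z)[[y_0,\dots,y_{a-1}]]$, where $\Lambda$ is invertible, and write $[y^{n'}]$ for the coefficient of $y^{n'}$. For $k\ge0$ and $|n'|<4s$, the multinomial expansion gives
\begin{equation}\label{multinomial}
[y^{n'}]\,\frac{k!}{\Lambda^{k+1}}=\frac{(k+|n'|)!}{n'!\,Z^{k+|n'|+1}}.
\end{equation}

Let $n=M-\alpha-\beta$ with $\alpha,\beta\in U$. By \eqref{tails} and \eqref{nrange}, we have $e_l\le h_a<|n''|<q$. Therefore
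\[
G_{n''}=\frac1{n''!}\sum_{i=0}^{e_l}c_{l,i}\,(|n''|-i)!\,\Lambda^{q+i-|n''|-1}
\]
is a polynomial in $\Lambda$ of degree less than $q$. Using \eqref{multinomial} with $k=|n''|-i$, we obtain
\begin{equation}\label{entry}
A^{(l)}_{\alpha,\beta}=[y^{n'}]\,\frac{G_{n''}}{\Lambda^q}=[y^{M'}]\,\frac{y^{\alpha'}y^{\beta'}G_{M''-\alpha''-\beta''}}{\Lambda^q}.
\end{equation}

As a polynomial in $y_0$, $\Lambda^q$ has degree $q$ and leading coefficient $\pm1$. So
\[
y^{\alpha'}=\Lambda^qQ+R,\qquad \deg_{y_0}Q\le\alpha_0-q,\quad\deg_{y_0}R<q,
\]
where $Q,R\in\FF(z)[y_0,\dots,y_{a-1}]$ do not depend on $\beta$. The polynomial $Qy^{\beta'}G_{n''}$ has degree less than $\alpha_0+\beta_0<M_0$ in $y_0$, so it contributes nothing to \eqref{entry}. A monomial $y^\gamma$ of $R$ also contributes nothing if $\gamma_b>M_b$ for some $b$. Thus row $\alpha$ of $A^{(l)}$ is an $\FF(z)$-linear combination of the vectors
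\[
\bigg([y^{M'}]\,\frac{y^{\gamma}y^{\beta'}G_{M''-\alpha''-\beta''}}{\Lambda^q}\bigg)_{\beta\in U}
\]
with $0\le\gamma_0<q$ and $0\le\gamma_b\le M_b$ for $1\le b<a$. These vectors depend only on $\gamma$ and $\alpha''$. Writing $U''=\{\alpha'':\alpha\in U\}$, we conclude that
\begin{equation}\label{upper}
\rank A^{(l)}\le|U''|\cdot4h_a\prod_{b=1}^{a-1}(3h_b).
\end{equation}

On the other hand, if $\alpha''\in U''$ and $0\le\alpha_b<h_b-h_{b+1}$ for all $b<a$, then $(\alpha',\alpha'')\in U$. Since $h_b-h_{b+1}\ge3h_b/4$,
\begin{equation}\label{size}
|U|\ge|U''|\Big(\frac34\Big)^a s\prod_{b=1}^{a-1}h_b.
\end{equation}
Dividing \eqref{upper} by \eqref{size} gives (b).
\end{proof}

\section{Estimates of the Total Rank}

We bound the rank of $A$ from below by looking near a point $l$ with $e_l=s$. The next lemma will be proved in Section \ref{determinant}.

\begin{lemma}\label{nonsingular}
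Under \eqref{char}, the matrix $H$ defined by
\[
H_{\alpha,\beta}=\frac{(|n|-s)!}{n!},\qquad n=M-\alpha-\beta,\quad\alpha,\beta\in U,
\]
is invertible over $\FF$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{summary} (c)]
Choose $l$ with $e_l=s$, and put $Z=z-l$ and $\rho=\rank A$. Let $\tilde A_{\alpha,\beta}=Z^{|n|+1}A_{\alpha,\beta}$. Since $|n|+1=4s-|\alpha|-|\beta|$, the matrix $\tilde A$ arises from $A$ by scaling rows and columns, so it has rank $\rho$. Since $|n|>2s$,
\[
\tilde A=B+Z^{2s}E,\qquad B_{\alpha,\beta}=\frac1{n!}\sum_{i=0}^sc_{l,i}\,(|n|-i)!\,Z^i,
\]
where the entries of $E$ are regular at $Z=0$. The coefficient of $Z^s$ in $B$ is $c_{l,s}H$. By Lemma \ref{nonsingular}, $\det B$ is a nonzero polynomial in $Z$ of degree $s|U|$.

Now expand $\det B=\det(\tilde A-Z^{2s}E)$ by linearity in each row. A nonzero term has at most $\rho$ rows from $\tilde A$, and hence at least $|U|-\rho$ rows from $Z^{2s}E$. So $\det B$ vanishes at $Z=0$ to order at least $2s(|U|-\rho)$. It follows that $2s(|U|-\rho)\le s|U|$, which is (c).
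\end{proof}

\section{The Leading Determinant}\label{determinant}

It remains to prove Lemma \ref{nonsingular}. Up to a scalar, $H$ is a moment matrix of the Dirichlet distribution, continued to negative parameters. The set $U$ is chosen so that the classical orthogonal polynomials on the simplex \cite{DX} diagonalize this matrix. We write $(x)_k=x(x+1)\cdots(x+k-1)$.

\subsection{A Product Formula}

For $\lambda,\sigma>0$, let $\xi$ have the Beta$(\lambda,\sigma)$ distribution, whose density on $(0,1)$ is proportional to $\xi^{\lambda-1}(1-\xi)^{\sigma-1}$. Let $J_k^{\lambda,\sigma}$ be its monic orthogonal polynomial of degree $k$. The beta integral and the norm formula for Jacobi polynomials \cite[Chapter IV]{Szego} state that
\begin{equation}\label{beta}
\begin{split}
\EE\big[\xi^i(1-\xi)^j\big]&=\frac{(\lambda)_i(\sigma)_j}{(\lambda+\sigma)_{i+j}},\\
\EE\big[J_k^{\lambda,\sigma}(\xi)^2\big]&=\frac{k!\,(\lambda)_k(\sigma)_k}{(\lambda+\sigma)_{2k}\,(\lambda+\sigma+k-1)_k}.
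\end{split}
\end{equation}

\begin{lemma}\label{product}
Let $\lambda_0,\dots,\lambda_D,\sigma_{D+1}$ be indeterminates, put $\sigma_a=\lambda_a+\sigma_{a+1}$ for $0\le a\le D$, and let
\[
\phi(\gamma)=\frac{(\lambda_0)_{\gamma_0}\cdots(\lambda_D)_{\gamma_D}}{(\sigma_0)_{|\gamma|}}.
\]
Then, with $T_a=T_a(\alpha)$,
\begin{equation}\label{detformula}
\det\big(\phi(\alpha+\beta)\big)_{\alpha,\beta\in U}=\prod_{\alpha\in U}\prod_{a=0}^D\frac{\alpha_a!\,(\lambda_a)_{\alpha_a}\,(\sigma_{a+1})_{T_a+T_{a+1}}}{(\sigma_a)_{2T_a}\,(\sigma_a+T_a+T_{a+1}-1)_{\alpha_a}}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are rational functions, so we may assume that the parameters are positive reals. Let $\xi_0,\dots,\xi_D$ be independent, with $\xi_a$ distributed as Beta$(\lambda_a,\sigma_{a+1})$. Put
\[
r_a=\prod_{b<a}(1-\xi_b),\qquad y_a=r_a\xi_a,
\]
so that $r_a=1-y_0-\dots-y_{a-1}$. We have $y^\gamma=\prod_a\xi_a^{\gamma_a}(1-\xi_a)^{T_{a+1}(\gamma)}$. By \eqref{beta}, its expectation is a product that telescopes to $\phi(\gamma)$. Thus the matrix in \eqref{detformula} is the Gram matrix of the monomials $y^\alpha$, $\alpha\in U$.

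For $\alpha\in U$, let $J_a=J_{\alpha_a}^{\lambda_a,\,\sigma_{a+1}+2T_{a+1}}$ and
\[
Q_\alpha=\prod_{a=0}^Dr_a^{\alpha_a}J_a(y_a/r_a)=\prod_{a=0}^D(1-\xi_a)^{T_{a+1}}J_a(\xi_a).
\]
The factor $r_a^{\alpha_a}J_a(y_a/r_a)$ is a polynomial in $y_0,\dots,y_a$ of total degree $\alpha_a$, in which $y_a^{\alpha_a}$ has coefficient $1$. Hence every monomial $y^\gamma$ of $Q_\alpha$ satisfies $T_a(\gamma)\le T_a(\alpha)$ for all $a$, and so $\gamma\in U$. Moreover, in the lexicographic order with $y_D>\dots>y_0$, the leading term of $Q_\alpha$ is $y^\alpha$. The passage from $(y^\alpha)_{\alpha\in U}$ to $(Q_\alpha)_{\alpha\in U}$ is therefore unitriangular, and it preserves the Gram determinant.

Let $\alpha\ne\beta$, and let $a$ be the largest index with $\alpha_a\ne\beta_a$. Then $T_{a+1}(\alpha)=T_{a+1}(\beta)$. The factor of $Q_\alpha Q_\beta$ that depends on $\xi_a$ is $(1-\xi_a)^{2T_{a+1}}$ times two different orthogonal polynomials for Beta$(\lambda_a,\sigma_{a+1}+2T_{a+1})$. It has expectation zero, so $\EE[Q_\alpha Q_\beta]=0$. Finally, by \eqref{beta}, $\EE[Q_\alpha^2]$ equals
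\[
\prod_{a=0}^D\frac{(\sigma_{a+1})_{2T_{a+1}}}{(\sigma_a)_{2T_{a+1}}}\cdot\frac{\alpha_a!\,(\lambda_a)_{\alpha_a}\,(\sigma_{a+1}+2T_{a+1})_{\alpha_a}}{(\sigma_a+2T_{a+1})_{2\alpha_a}\,(\sigma_a+2T_{a+1}+\alpha_a-1)_{\alpha_a}}.
\]
Since $T_a=\alpha_a+T_{a+1}$, this is the factor belonging to $\alpha$ in \eqref{detformula}.
\end{proof}

\subsection{Specialization of the Parameters}

\begin{proof}[Proof of Lemma \ref{nonsingular}]
In Lemma \ref{product}, take $\lambda_a=-M_a$ and $\sigma_{D+1}=s$. Then $\sigma_a=s-T_a(M)$, and by \eqref{tails},
\[
\sigma_0=1-3s,\qquad 1\le\sigma_a\le s\quad(1\le a\le D+1).
\]
The identity $(-N)_k=(-1)^kN!/(N-k)!$, valid for $0\le k\le N$, shows that over $\QQ$,
\[
H_{\alpha,\beta}=\frac{(3s-1)!}{M!}\,\phi(\alpha+\beta).
\]

For $\alpha\in U$ we have $T_a(\alpha)\le s-1$. So every linear factor in a numerator or denominator of \eqref{detformula} is of one of the following kinds:
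\begin{itemize}
\item an integer between $1$ and $s-1$, coming from $\alpha_a!$;
\item $-M_a+j$ with $0\le j<h_a\le M_a$, which lies in $[1-4s,-1]$;
\item $\sigma_a+j$ with $a\ge1$ and $0\le j<2s$, which lies in $[1,3s-1]$;
\item $\sigma_0+j$ with $0\le j<2s$, which lies in $[1-3s,-s]$.
\end{itemize}
All of these are nonzero integers of absolute value less than $4s$, and so are the factors of $(3s-1)!$ and $M!$. Thus the specialization is legitimate, $H$ has entries in the ring $\ZZ[1/(4s-1)!]$, and $\det H$ is a unit of that ring. By \eqref{char}, the ring maps to $\FF$. Hence $H$ is invertible over $\FF$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, \emph{Explicit constructions of RIP matrices and related problems}, Duke Math. J. \textbf{159} (2011), 145--185.

\bibitem{DE} D.~L. Donoho and M.~Elad, \emph{Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization}, Proc. Natl. Acad. Sci. USA \textbf{100} (2003), 2197--2202.

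\bibitem{DX} C.~F. Dunkl and Y.~Xu, \emph{Orthogonal polynomials of several variables}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Frenkel} P.~E. Frenkel, \emph{Simple proof of Chebotar\"ev's theorem on roots of unity}, arXiv:math/0312398.

\bibitem{GKP} I.~Garc\'ia-Marco, P.~Koiran, and T.~Pecatte, \emph{On the linear independence of shifted powers}, J. Complexity \textbf{45} (2018), 67--82; arXiv:1705.03842.

\bibitem{KM} C.~K\"ummerle and D.~G. Mixon, \emph{Explicit restricted isometries with $k=m^{2/3-o(1)}$}, arXiv:2611.14475.

\bibitem{LPW} J.~Lawrence, G.~E. Pfander, and D.~Walnut, \emph{Linear independence of Gabor systems in finite dimensional vector spaces}, J. Fourier Anal. Appl. \textbf{11} (2005), 715--726.

\bibitem{Li} D.~Li, \emph{Explicit full-spark Gabor windows with quantitative phase retrieval}, arXiv:2609.09614.

\bibitem{Lin} K.-C. Lin, \emph{Three dimensional sums of character Gabor systems}, arXiv:1909.11561.

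\bibitem{Mal1} R.-D. Malikiosis, \emph{A note on Gabor frames in finite dimensions}, Appl. Comput. Harmon. Anal. \textbf{38} (2015), 318--330.

\bibitem{Mal2} R.-D. Malikiosis, \emph{Spark deficient Gabor frames}, Pacific J. Math. \textbf{294} (2018), 159--180.

\bibitem{Steinmetz} N.~Steinmetz, \emph{Eine Verallgemeinerung des zweiten Nevanlinnaschen Hauptsatzes}, J. Reine Angew. Math. \textbf{368} (1986), 134--141.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Tao} T.~Tao, \emph{An uncertainty principle for cyclic groups of prime order}, Math. Res. Lett. \textbf{12} (2005), 121--127.

\bibitem{Weil} A.~Weil, \emph{On some exponential sums}, Proc. Natl. Acad. Sci. USA \textbf{34} (1948), 204--207.

\end{thebibliography}

\end{document}
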